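# Consensus Control for Linear Systems with Competition: Sharp Bounds on the Expected Energy Saving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much expected control energy can be saved by allowing negative edge weights ("competition") in a consensus controller. The agents are identical, stabilizable and unstable linear systems with no eigenvalue on the imaginary axis. Their initial states are independent, with a common mean and a common positive definite covariance. The controller is a static relative-state feedback with a common gain and a symmetric positive semi-definite weighted Laplacian. Zhang and Hu admitted negative weights in such controllers and gave an example where they save about 0.02% of the energy for one initial state. We show that the largest factor by which they can reduce the optimal expected energy of $N$ agents is of order $N^{2/3}$. It is of order $q^{2/5}$ if at most $q$ edges may be negative, and of order $r+1$ if each agent may have at most $r$ negative edges. The implied constants depend only on the agent model and the covariance, and for scalar agents the supremum in the last case is exactly $r+1$. The lower bounds come from chains of cliques. When the cliques have equal size, negative weights do not improve the Laplacian eigenratio of these graphs at all. We also show that exact minimization of the eigenratio can raise the expected energy by a factor of order $N$, and by no more.

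## 1. Introduction

Groups of agents that coordinate through local measurements arise in power networks, vehicle formations and many other settings. If the agents are unstable, keeping them in agreement takes a positive amount of control energy. This amount depends on which agents are connected and on the weight given to each connection.

Zhang and Hu (2016) study this cost for identical linear agents on a given graph. They take the control gain from an Algebraic Riccati Equation (ARE) and bound the energy in terms of the eigenratio $\lambda_N/\lambda_2$ of the weighted Laplacian. They then minimize the eigenratio by Semi-definite Programming (SDP). Their weights may be negative, so that some neighbours push each other apart. In their example, one negative edge lowers the energy for a particular initial state from 156.4276 to 156.3912. This leaves open whether competition can ever save a substantial amount of energy, and how much is lost by optimizing the bound instead of the energy. We answer both questions for the expected energy under random initial states.

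Several other works are related. Thunberg and Hu (2016) show that, when the topology is free, the minimum energy is attained on the complete graph. Xiao and Boyd (2004) observe negative weights in the fastest averaging iterations, and Nishikawa and Motter (2010) show that negative interactions can improve synchronizability. Zelazo and Bürger (2014) use effective resistances to decide when a Laplacian with negative weights is positive semi-definite. The closest work in technique is that of Hassan-Moghaddam and Jovanović (2018), who derive dual problems for an $H_2$ cost of single integrators with signed and with nonnegative weights. For nonnegative weights, Fiedler (1990) maximizes $\lambda_2$ for a given total weight, and Sun et al. (2006) and Göring et al. (2008) show that the dual is a graph embedding problem. To our knowledge, neither an unbounded energy saving from negative weights nor a sharp limit on that saving has been published.

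Our main contribution is to determine this limit. We consider static controllers with a common gain and a symmetric positive semi-definite Laplacian, under the assumptions of Section 3. The following statements hold as written for scalar agents. For general agents with a positive definite initial covariance, they hold up to a constant independent of the graph.

1. Consider a controller for $N$ agents with at most $q\ge1$ negative edges, at most $r$ of them at any agent. Its expected energy is smaller than that of the best controller with nonnegative weights by a factor of at most
$$\min\{\,r+1,\ 11q^{2/5},\ 8N^{2/3}\,\}.$$
2. Each of the three bounds is sharp: the first exactly, and the others up to constants. On suitable chains of cliques, signed weights come arbitrarily close to the energy of the complete graph, while all nonnegative weights need polynomially more.
3. The design of Zhang and Hu is within a factor $2(N-1)$ of the optimal expected energy. For every odd $N\ge5$, there is a tree on which every solution of their SDP loses a factor of at least $N/56$.

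Section 2 fixes the notation and Section 3 states the problem. Sections 4.1 and 4.2 eliminate the gain and give a geometric formula for the optimal energy. The construction is in Section 4.3 and the matching upper bounds are in Section 4.4. Section 4.5 treats the eigenratio design, and Section 5 concludes.

## 2. Notations and Preliminaries

We write $\mathbf 1$ for the all-one vector and put $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^T$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A symmetric $N\times N$ matrix that annihilates $\mathbf 1$ is regarded as an operator on $\mathbf 1^\perp$. Inverses and square roots are taken on that space, where $\Pi$ is the identity.

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge2$ nodes. For an edge $ij$, let $E_{ij}$ be the symmetric matrix with $z^TE_{ij}z=(z_i-z_j)^2$. Real weights $w_{ij}$ define the weighted Laplacian
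$$L=\sum_{ij\in\mathcal E}w_{ij}E_{ij}.$$
These are exactly the symmetric matrices with $L\mathbf 1=0$ whose off-diagonal entries vanish outside $\mathcal E$. Let $\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$ on $\mathbf 1^\perp$. We call $L$ *admissible* if $\lambda_2>0$, and *cooperative* if all weights are nonnegative. On a tree, every admissible $L$ has positive weights, since $w_{ij}=z^TLz$ for the indicator $z$ of one side of the edge $ij$.

A *configuration* is a list $p=(p_1,\dots,p_N)$ of points in a Euclidean space. With $\bar p$ their centroid, put
$$Y(p)=\big[\langle p_i-\bar p,\,p_j-\bar p\rangle\big]_{i,j},\qquad \rho(p)=\sqrt{\frac{\operatorname{tr}Y(p)}{N-1}} .$$
Then $\operatorname{tr}(E_{ij}Y(p))=\|p_i-p_j\|^2$, and every $Y\succeq0$ with $Y\mathbf 1=0$ equals some $Y(p)$. The function $\rho$ is a seminorm and satisfies $\rho(p)\le\sqrt2\max_i\|p_i\|$. Borrowing terms from rigidity theory, we call $p$ a *cable configuration* if $\|p_i-p_j\|\le\sqrt2$ on every edge. It is a *bar configuration* if equality holds on every edge.

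Finally, let $\phi(\lambda)=+\infty$ for $\lambda\le\frac12$, and
$$\phi(\lambda)=\frac{\lambda^2}{2\lambda-1}=\frac\lambda2+\frac14+\frac1{4(2\lambda-1)}\qquad\text{for }\lambda>\tfrac12. \tag{1}$$
We have $\phi\ge\phi(1)=1$. On $[1,\infty)$, the function $\phi$ is increasing and $\phi(\lambda)\le(\lambda+1)/2\le\lambda$.

## 3. Problem Formulation

As in Zhang and Hu (2016), the agents and the controller are
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_{j:\,ij\in\mathcal E}w_{ij}(x_i-x_j),$$
where $L$ is admissible. The pair $(A,B)$ is stabilizable. The matrix $A$ has no eigenvalue on the imaginary axis and at least one with positive real part.

The initial states are independent, with a common mean and covariance $\Sigma$. We assume at least one of the following.

- **(A1)** $\Sigma\succ0$.
- **(A2)** All eigenvalues of $A$ have positive real part, and $\Sigma$ is a positive multiple of $BB^T$.

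Scalar agents with $\Sigma>0$ satisfy both. The cost is
$$J(K,L)=\mathbb E\int_0^\infty\sum_{i=1}^N\|u_i\|^2\,dt$$
if the controller gives consensus from every initial state, and $+\infty$ otherwise.

Diagonalizing $L$ shows that consensus is equivalent to $A+\lambda_iBK$ being Hurwitz for $i=2,\dots,N$ (Fax and Murray, 2004). Each of these $N-1$ modes starts with mean zero and covariance $\Sigma$. Hence
$$J(K,L)=\sum_{i=2}^N\operatorname{tr}\big(\Sigma H(\lambda_iK)\big), \tag{2}$$
where, for a stabilizing gain $F$, the matrix $H=H(F)\succeq0$ solves
$$(A+BF)^TH+H(A+BF)=-F^TF. \tag{3}$$
Expression (2) is also the steady-state control power when the agents are driven by independent white noises of intensity $\Sigma$. In that reading, the condition on $\Sigma$ in (A2) says that the noise enters with the input.

Let $P_0\succeq0$ be the stabilizing solution of the ARE $A^TP_0+P_0A-P_0BB^TP_0=0$. Every stabilizing $F$ satisfies $H(F)\succeq P_0$, because $H(F)-P_0$ solves (3) with right-hand side $-(F+B^TP_0)^T(F+B^TP_0)$. Therefore no controller of this form costs less than
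$$J_0=(N-1)\operatorname{tr}(\Sigma P_0)>0 .$$
The complete graph attains this value with $L=\Pi$ and $K=-B^TP_0$.

Let $J_\pm(\mathcal G)$ be the infimum of $J(K,L)$ over all $K$ and all admissible $L$. Let $J_+(\mathcal G)$ be the infimum when $L$ must also be cooperative. We ask how large $J_+/J_\pm$ can be.

## 4. Main Results

We first reduce the joint optimization over $K$ and $L$ to the minimization of
$$e(L)=\frac1{N-1}\sum_{i=2}^N\phi(\lambda_i).$$
By (1), we have
$$e(L)\ge1,\qquad \operatorname{tr}L\le2(N-1)\,e(L). \tag{4}$$
Let $e_\pm(\mathcal G)$ and $e_+(\mathcal G)$ be the infima of $e(L)$ over all weights and over nonnegative weights, respectively.

### 4.1 Optimizing the Control Gain

The identity in the next proposition is the calculation of Zhang and Hu (2016), extended from $\lambda_i\ge1$ to $\lambda_i>\frac12$. The lower bound covers all gains, including those that do not come from an ARE.

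**Proposition 1.** *If $e(L)<\infty$, then $J(-B^TP_0,L)=J_0\,e(L)$. There is a constant $c=c(A,B,\Sigma)>0$ such that, for every graph, every admissible $L$ and every $K$,*
$$J(K,L)\ge c\,J_0\inf_{s>0}e(sL).$$
*Under (A2), one can take $c=1$.*

*Proof.* For $\lambda>\frac12$, put $A_\lambda=A-\lambda BB^TP_0$. The ARE gives
$$A_\lambda^TP_0+P_0A_\lambda=-(2\lambda-1)P_0BB^TP_0 .$$
Suppose $A_\lambda v=\mu v$ with $v\ne0$ and $\operatorname{Re}\mu\ge0$. The identity forces $B^TP_0v=0$, so $A_1v=\mu v$. This is impossible because $A_1$ is Hurwitz. Thus $A_\lambda$ is Hurwitz, and comparison with (3) gives $H(-\lambda B^TP_0)=\phi(\lambda)P_0$. The first claim follows from (2).

For the lower bound we may assume $J(K,L)<\infty$.

Suppose (A1) holds. Since $A$ has an eigenvalue with positive real part, there is $f_0>0$ such that every stabilizing $F$ has $\|F\|\ge f_0$. From (3) we get $\|F\|^2\le2\|H\|(\|A\|+\|B\|\|F\|)$, and hence
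$$\|H(F)\|\ge c_1\frac{\|F\|}{f_0},\qquad c_1=\frac{f_0^2}{2(\|A\|+\|B\|f_0)} .$$
Take $s=\|K\|/f_0$. Then $s\lambda_i\ge1$, so the $i$th term of (2) is at least $c_1\lambda_{\min}(\Sigma)\,\phi(s\lambda_i)$. This proves the bound with $c=c_1\lambda_{\min}(\Sigma)/\operatorname{tr}(\Sigma P_0)$.

Suppose (A2) holds, and normalize $\Sigma=BB^T$. For stabilizing $F$, the kernel of $H=H(F)$ is invariant under $A+BF$, and $F$ vanishes on it. Since $A$ has no stable eigenvalue, this kernel is trivial. Put $a=2\operatorname{tr}A>0$ and $\tau=-\operatorname{tr}(BF)$. Multiplying (3) by $H^{-1}$ and taking traces gives
$$\operatorname{tr}(FH^{-1}F^T)=2\tau-a>0 .$$
For $F=-B^TP_0$, this identity says that $\operatorname{tr}(B^TP_0B)=a$. For general $F$, the Cauchy–Schwarz inequality gives $\tau^2\le\operatorname{tr}(FH^{-1}F^T)\operatorname{tr}(B^THB)$, that is,
$$\operatorname{tr}(B^TH(F)B)\ge a\,\phi(\tau/a). \tag{5}$$
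Summing over $F=\lambda_iK$ yields $J(K,L)\ge J_0\,e(sL)$ with $s=-\operatorname{tr}(BK)/a>0$. ∎

The minimum value $2\operatorname{tr}A$ of the left side of (5) is known from stabilization over noisy channels (Braslavsky et al., 2007).

Scaling $L$ does not change the signs of its weights. Consequently,
$$c\,e_\pm\le J_\pm/J_0\le e_\pm,\qquad c\,e_+\le J_+/J_0\le e_+ .$$
Every comparison of optimal values of $e$ below is therefore a comparison of optimal energies, also when the number of negative edges is restricted. It is exact under (A2), and valid up to the factor $c$ under (A1).

### 4.2 Optimizing the Edge Weights

The next proposition adapts the duality of Hassan-Moghaddam and Jovanović (2018) to our cost. We state it in the geometric language of Sun et al. (2006) and Göring et al. (2008).

**Proposition 2.** *The maximum of*
$$\frac{\|\Pi+Y(p)^{1/2}\|_F^2}{4(N-1)}$$
*equals $e_+$ over cable configurations and $e_\pm$ over bar configurations. In particular, every cable configuration satisfies $\rho(p)^2\le4e_+$, and some cable configuration satisfies $2\sqrt{e_+}\le1+\rho(p)$.*

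*Proof.* Let $e(L)<\infty$ and put $M=2L-\Pi$, which is positive definite on $\mathbf 1^\perp$. By (1),
$$4(N-1)e(L)=\operatorname{tr}(M+2\Pi+M^{-1}).$$
Let $Y=Y(p)$. Expanding the squares and using $2L=M+\Pi$ gives
$$4(N-1)e(L)-\|\Pi+Y^{1/2}\|_F^2=\|M^{-1/2}-M^{1/2}Y^{1/2}\|_F^2+2\sum_{ij\in\mathcal E}w_{ij}\big(2-\operatorname{tr}(E_{ij}Y)\big). \tag{6}$$
The right side is nonnegative for bar configurations. It is also nonnegative for cable configurations if $L$ is cooperative.

The sublevel sets of $e$ are compact, so both infima are attained. The derivative of $4(N-1)e$ with respect to $w_{ij}$ is $2(2-\operatorname{tr}(E_{ij}M^{-2}))$. At a signed minimizer, all these derivatives vanish. At a cooperative minimizer, they are nonnegative and vanish wherever $w_{ij}>0$. Thus $Y=M^{-2}$ comes from a bar configuration in the first case and from a cable configuration in the second. In both cases it makes the right side of (6) zero.

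The last assertions follow from $\sqrt{\operatorname{tr}Y}\le\|\Pi+Y^{1/2}\|_F\le\sqrt{N-1}+\sqrt{\operatorname{tr}Y}$. ∎

Competition therefore pays on graphs that can be stretched far when their edges are cables, but not when they are rigid bars.

### 4.3 A Network Where Competition Saves a Polynomial Factor

For $2\le\ell\le N$, split the nodes into groups $\mathcal V_1,\dots,\mathcal V_\ell$ whose sizes $k_j$ are $\lfloor N/\ell\rfloor$ or $\lceil N/\ell\rceil$. Join two nodes if they lie in the same group or in consecutive groups. We call this chain of cliques $\mathcal C_{N,\ell}$, and put
$$k=\lceil N/\ell\rceil,\qquad\theta=\frac{\lceil N/\ell\rceil}{\lfloor N/\ell\rfloor}\in[1,2].$$

**Theorem 3.** *The graph $\mathcal C_{N,\ell}$ has an admissible Laplacian $L$, with all its negative edges inside the groups, such that*
$$e(L)\le1+\frac{\theta\,\ell^2(\ell+5)}{24(N-1)},\qquad\text{whereas}\qquad e_+(\mathcal C_{N,\ell})\ge\frac{\ell^2-1}{24\,\theta}. \tag{7}$$
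*If $\ell$ divides $N$, the least eigenratio $\lambda_N/\lambda_2$ of an admissible Laplacian on $\mathcal C_{N,\ell}$ is the same with and without negative weights.*

*Proof.* Place all nodes of $\mathcal V_j$ at the point $\sqrt2\,j$ of the real line. This is a cable configuration, and
$$\operatorname{tr}Y=2\min_{\mu}\sum_jk_j(j-\mu)^2\ge\frac{2k}{\theta}\cdot\frac{\ell^3-\ell}{12}.$$
Since $N\le k\ell$, Proposition 2 gives the second inequality in (7).

For the first inequality, we use the path weights $\gamma_j=j(\ell-j)/2$ of Fiedler (1990). For $m\in\mathbb R^\ell$ with average $\bar m$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\sum_j(m_j-\bar m)^2=\frac1\ell\sum_{a<b}(m_b-m_a)^2&\le\frac1\ell\sum_{a<b}(b-a)\sum_{a\le j<b}(m_{j+1}-m_j)^2\\&=\sum_{j=1}^{\ell-1}\gamma_j(m_{j+1}-m_j)^2 .\end{aligned} \tag{8}$$
For $z\in\mathbb R^N$, let $m_j$ be the mean of $z$ on $\mathcal V_j$. Put $s=\frac12+\frac1\ell$ and define the symmetric matrix $L$ by
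$$z^TLz=\sum_{j=1}^\ell\sum_{i\in\mathcal V_j}(z_i-m_j)^2+sk\sum_{j=1}^{\ell-1}\gamma_j(m_{j+1}-m_j)^2 . \tag{9}$$
This matrix annihilates $\mathbf 1$ and couples only equal or consecutive groups. It is therefore a weighted Laplacian of $\mathcal C_{N,\ell}$. Each edge between $\mathcal V_j$ and $\mathcal V_{j+1}$ has the positive weight $sk\gamma_j/(k_jk_{j+1})$.

The vectors with zero sum on every group form an eigenspace of dimension $N-\ell$ with eigenvalue 1. Its orthogonal complement consists of the vectors that are constant on each group. If $z$ is such a vector and $z\perp\mathbf 1$, then (8) gives
$$\|z\|^2=\min_\mu\sum_jk_j(m_j-\mu)^2\le k\sum_j(m_j-\bar m)^2\le z^TLz/s .$$
So the other $\ell-1$ eigenvalues on $\mathbf 1^\perp$ are at least $s$. Their sum is the trace of the second form in (9), namely
$$sk\sum_j\gamma_j\Big(\frac1{k_j}+\frac1{k_{j+1}}\Big)\le\frac{s\theta\ell^3}{6}.$$
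By (1), $\phi(\lambda)-1\le\lambda/2+\ell/8$ for $\lambda\ge s$. Hence
$$(N-1)(e(L)-1)\le\frac{s\theta\ell^3}{12}+\frac{\ell^2}8\le\frac{\theta\ell^2(\ell+5)}{24}.$$

Finally, let $N=k\ell$ and let $L$ be any admissible Laplacian, with eigenvalues $\lambda_2,\dots,\lambda_N$ on $\mathbf 1^\perp$. The matrix $R=I_\ell\otimes\mathbf 1_k/\sqrt k$ has orthonormal columns. Thus $L'=R^TLR$ is an admissible Laplacian of the path on $\ell$ nodes, with nonzero eigenvalues in $[\lambda_2,\lambda_N]$. Its weights are positive because the path is a tree. Put $\mu_j=\max\{L'_{jj},\lambda_2\}\le\lambda_N$ and
$$L''=RL'R^T+\operatorname{diag}(\mu_1,\dots,\mu_\ell)\otimes\big(I_k-\tfrac1k\mathbf 1_k\mathbf 1_k^T\big).$$
The off-diagonal entries inside group $j$ equal $(L'_{jj}-\mu_j)/k\le0$, so $L''$ is a cooperative Laplacian of $\mathcal C_{N,\ell}$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[\lambda_2,\lambda_N]$. ∎

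The reason for the saving is visible in (9). A long chain needs large weights between groups to stabilize its slowest modes. With nonnegative weights, these also make every agent react strongly to its own deviation from its group. The negative weights cancel that reaction, so that only $\ell-1$ of the $N-1$ modes can receive a high gain.

**Example 4.** Consider scalar agents. For $N=1000$ and $\ell=25$, the weights (9) with $K=-B^TP_0$ cost less than $1.79J_0$. Every cooperative controller on the same graph costs at least $26J_0$. For $N=10^6$ and $\ell=100$, the two figures are $1.044J_0$ and $416J_0$. More generally, the cost of (9) is $(1+o(1))J_0$ whenever $\ell=o(N^{1/3})$.

### 4.4 Sharp Bounds on the Saving

We now show that no graph does essentially better than the chain. The first lemma bounds the saving in terms of the density of the negative edges. The second lets us discard the parts of the graph where they are dense.

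For $\mathcal T\subseteq\mathcal V$, let $\mathcal E(\mathcal T)$ be the set of edges with both ends in $\mathcal T$. The *competition graph* on $\mathcal T$ consists of the negative edges in $\mathcal E(\mathcal T)$. Let $\beta(\mathcal T)$ be the largest eigenvalue of its 0–1 adjacency matrix, with $\beta(\emptyset)=0$. Write $w^\pm=\max\{\pm w,0\}$.

**Lemma 5.** *If $L\succeq0$, then $2\sum_{ij\in\mathcal E(\mathcal T)}w_{ij}^+\le(1+\beta(\mathcal T))\operatorname{tr}L$.*

*Proof.* The quadratic form of $L$ is nonnegative at the indicator of $\mathcal T$, so
$$2\sum_{ij\in\mathcal E(\mathcal T)}w_{ij}^+\le\sum_{i\in\mathcal T}L_{ii}+2\sum_{ij\in\mathcal E(\mathcal T)}w_{ij}^- .$$
Each negative edge satisfies $w_{ij}^-\le\sqrt{L_{ii}L_{jj}}$. The last term is therefore at most the quadratic form of the adjacency matrix at the vector $(\sqrt{L_{ii}})_{i\in\mathcal T}$. This is at most $\beta(\mathcal T)\operatorname{tr}L$. ∎

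**Lemma 6.** *Let $S\subseteq\mathcal V$ and let $h\ge1$ be an integer. There is a cable configuration $y$ with*
$$2\sqrt{e_+}\le1+\rho(y)+2h|S|$$
*such that, for each $v\in S$, all nodes within graph distance $h$ of $v$ occupy the same point.*

*Proof.* Start from a cable configuration $p$ with $2\sqrt{e_+}\le1+\rho(p)$, and process the nodes $v\in S$ one at a time. Let $o$ be the current position of $v$, and let $\pi$ be the projection onto the closed ball of radius $\sqrt2h$ about $o$. Apply the map
$$z\mapsto o+z-\pi(z)$$
to all points. This map does not increase distances, since projections onto closed convex sets satisfy $\langle z-z',\pi(z)-\pi(z')\rangle\ge\|\pi(z)-\pi(z')\|^2$. So it preserves cable configurations.

All nodes within graph distance $h$ of $v$ lie in the ball and are sent to $o$. They stay together in all later steps. Each step moves each point by at most $\sqrt2h$. The final configuration $y$ thus satisfies $\rho(p)\le\rho(y)+\rho(p-y)\le\rho(y)+2h|S|$. ∎

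**Theorem 7.** *Let $L$ be an admissible Laplacian on a graph $\mathcal G$ with $N$ nodes. Suppose it has at most $q\ge1$ negative edges, and at most $r\ge0$ of them at any node. Then*
$$e_+(\mathcal G)\le\min\{\,r+1,\ 11q^{2/5},\ 8N^{2/3}\,\}\;e(L). \tag{10}$$
*Conversely, there are graphs $\mathcal G$ and admissible Laplacians $L$ for which $e_+(\mathcal G)/e(L)$ is*

- *(a) arbitrarily close to $r+1$, with at most $r$ negative edges at any node, for each integer $r\ge0$;*
- *(b) at least $0.4\,q^{2/5}$, with at most $q$ negative edges, for each sufficiently large $q$;*
- *(c) at least $0.18\,N^{2/3}$, with exactly $N$ nodes, for each sufficiently large $N$.*

*Proof.* We may assume $e(L)<\infty$, so that $L\succeq\Pi/2$.

*The bound in $r$.* Let $L^+$ have the weights $w_{ij}^+$. Then $L^+\succeq L$, so no ordered eigenvalue decreases. Since $\beta(\mathcal V)\le r$, Lemma 5 gives $\operatorname{tr}L^+\le(r+1)\operatorname{tr}L$. By (1), $\phi(\lambda)-\lambda/2$ is positive and decreasing on $(\frac12,\infty)$. Hence $e(L^+)\le(r+1)e(L)$.

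*A general estimate.* Let $S$ and $\mathcal T$ be sets such that every node outside $\mathcal T$ is within distance 1 of $S$. Take $y$ from Lemma 6 with $h=2$, and put $Y=Y(y)$. Every edge outside $\mathcal E(\mathcal T)$ has length zero in $y$. By Lemma 5 and (4),
$$\begin{aligned}\operatorname{tr}Y\le2\operatorname{tr}(LY)&=2\sum_{ij\in\mathcal E}w_{ij}\|y_i-y_j\|^2\\&\le4\sum_{ij\in\mathcal E(\mathcal T)}w_{ij}^+\le4(1+\beta(\mathcal T))(N-1)e(L).\end{aligned}$$
Lemma 6 and $e(L)\ge1$ now give
$$\sqrt{e_+/e(L)}\le\tfrac12+\sqrt{1+\beta(\mathcal T)}+2|S| . \tag{11}$$
We build the two sets greedily, starting from $S=\emptyset$ and $\mathcal T=\mathcal V$. To *select* a node $v\in\mathcal T$ means to add it to $S$, and to delete from $\mathcal T$ both $v$ and its neighbours in the current competition graph. This preserves the condition needed for (11).

*The bound in $N$.* Select nodes of degree greater than $2N^{2/3}-1$ in the current competition graph for as long as possible. Each selection deletes more than $2N^{2/3}$ nodes, so $|S|\le N^{1/3}/2$. At the end, $1+\beta(\mathcal T)\le2N^{2/3}$. Since $N\ge2$, the right side of (11) is at most $(0.4+\sqrt2+1)N^{1/3}<\sqrt8\,N^{1/3}$.

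*The bound in $q$.* Put $b=2q^{2/5}$. If $\beta(\mathcal T)>b$, then some row sum of the squared adjacency matrix exceeds $b^2$. In other words, the competition graph has a node $v$ whose neighbours have degree sum greater than $b^2$. Selecting $v$ removes more than $b^2/2$ edges from the competition graph. Repeating this, we reach $\beta(\mathcal T)\le b$ with $|S|\le2q/b^2=q^{1/5}/2$. The right side of (11) is then at most $(\frac12+\sqrt3+1)q^{1/5}<\sqrt{11}\,q^{1/5}$. This proves (10).

*Sharpness.* We apply (7) with three choices of parameters.

For (a), take $N=(r+1)\ell$. Each node has at most $r$ neighbours in its own group. As $\ell\to\infty$, we have $e_+\ge(1-o(1))\ell^2/24$ and $e(L)\le(1+o(1))\ell^2/(24(r+1))$.

For (b), take $k=\lfloor q^{2/5}/2\rfloor$, $\ell=\lfloor8q^{1/5}\rfloor$ and $N=k\ell$. There are at most $\ell k^2/2\le q$ negative edges. We have $e_+\ge(\frac83-o(1))q^{2/5}$ and $e(L)\le\frac{19}3+o(1)$, and $\frac8{19}>0.4$.

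For (c), take $\ell=\lceil(48N)^{1/3}\rceil$, so that $\theta\to1$. We have $e_+\ge(1-o(1))(48N)^{2/3}/24$ and $e(L)\le3+o(1)$, and $48^{2/3}/72>0.18$. ∎

**Remark 8.** For admissible $L$, put $g(L)=\operatorname{tr}L/((N-1)\lambda_2)$. Then $g(L)/4\le\inf_{s>0}e(sL)\le g(L)$. The first inequality follows from (4), since $e(sL)<\infty$ requires $s\lambda_2>\frac12$. The second follows by taking $s=1/\lambda_2$. Minimizing $g$ is the same as maximizing $\lambda_2$ for a fixed sum of weights. Hence the largest factor by which negative weights can increase Fiedler's absolute algebraic connectivity on $N$ nodes is also of order $N^{2/3}$.

The next result does not depend on $N$. It shows that if signed weights come very close to the complete graph, then nonnegative weights cannot be too expensive. The proof uses the packing of disjoint neighbourhoods familiar from diameter bounds (Erdős et al., 1989).

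**Theorem 9.** *Let $\delta=(N-1)(e_\pm(\mathcal G)-1)$ be the total excess of the signed optimum over the complete graph. Then*
$$e_+(\mathcal G)\le17\,(1+\delta)^{2/3}.$$
*There are graphs with arbitrarily large $\delta$ and $e_+\ge\frac13(1+\delta)^{2/3}$.*

*Proof.* Put $\omega=(1+\delta)^{1/3}\ge1$ and $b=2N/\omega$. Call a node *heavy* if its degree in $\mathcal G$ exceeds $b$. Let $S$ be a maximal set of heavy nodes with pairwise disjoint closed neighbourhoods. Then $|S|\le N/b=\omega/2$, and every heavy node is within distance 2 of $S$. Lemma 6 with $h=3$ gives a cable configuration $y$ in which every edge at a heavy node has length zero, and
$$2\sqrt{e_+}\le1+\rho(y)+3\omega . \tag{12}$$

We turn $y$ into a bar configuration. Define a symmetric matrix $D$ by $D_{ij}=\|y_i-y_j\|^2/(2b)$ on edges and $D_{ij}=0$ elsewhere. Its entries lie in $[0,1/b]$, and each row has at most $b$ nonzero entries. Thus $\hat D=\Pi D\Pi$ satisfies
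$$\|\hat D\|\le1,\qquad\|\hat D\|_F^2\le N/b,\qquad\operatorname{tr}\hat D=-\mathbf 1^TD\mathbf 1/N\ge-1 .$$
Put $Z=\Pi+\hat D+Y(y)/b$. Then $Z\succeq\Pi+\hat D\succeq0$, and on every edge
$$\operatorname{tr}(E_{ij}Z)=2-2D_{ij}+\|y_i-y_j\|^2/b=2 .$$
So $Z$ comes from a bar configuration. The inequality $\sqrt{1+z}\ge1+z/2-z^2/2$, valid for $z\ge-1$, gives
$$2\operatorname{tr}Z^{1/2}\ge2\operatorname{tr}(\Pi+\hat D)^{1/2}\ge2(N-1)-1-N/b .$$
By Proposition 2,
$$4(N-1)e_\pm\ge(N-1)+2\operatorname{tr}Z^{1/2}+\operatorname{tr}Z\ge4(N-1)-2+\frac{\operatorname{tr}Y(y)-N}{b}.$$
Hence $\operatorname{tr}Y(y)\le N+b(4\delta+2)\le9N\omega^2$, and so $\rho(y)\le3\sqrt2\,\omega$. By (12), $e_+\le\frac14(4+3\sqrt2)^2\omega^2<17\omega^2$.

For the second claim, take $\mathcal C_{N,\ell}$ with $\ell$ dividing $N$ and $\ell\to\infty$. By (7), $\delta\le\ell^2(\ell+5)/24$ and $e_+\ge(\ell^2-1)/24$. Thus $e_+\ge(24^{-1/3}-o(1))(1+\delta)^{2/3}$, where $24^{-1/3}>\frac13$. Since $e_+\to\infty$, the first claim shows that $\delta\to\infty$. ∎

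### 4.5 The Cost of Minimizing the Eigenratio

The design of Zhang and Hu (2016) uses $K=-B^TP_0$ and an optimal solution $L^*$ of their problem (P2), which is equivalent to
$$\text{minimize } t\quad\text{subject to}\quad\Pi\preceq L\preceq t\,\Pi . \tag{13}$$
The optimal value $\sigma$ is the least eigenratio. By Proposition 1, the expected energy of this design is exactly $J_0\,e(L^*)$.

**Theorem 10.** *On every graph, every solution of (13) satisfies $e(L^*)\le2(N-1)\,e_\pm$. For every odd $N\ge5$, there is a tree on which every solution of (13) has $e(L^*)\ge N/16$, while a Laplacian $L$ with equal positive weights has $e(L)\le7/2$.*

*Proof.* We have $e(L^*)\le\phi(\sigma)\le(\sigma+1)/2$. Any $L$ with $e(L)<\infty$ has $\lambda_N\ge\sigma\lambda_2>\sigma/2$. By (1), it follows that $(N-1)e(L)\ge\phi(\lambda_N)\ge(\sigma+1)/4$. This proves the first claim.

Now let $N=2m+1$, and attach $m\ge2$ paths of length two to a central node. Averaging a solution of (13) over the permutations of these paths preserves optimality and the trace. To bound the trace of all solutions, it therefore suffices to consider weights $1/\xi>0$ on all inner edges and $1/\eta>0$ on all outer edges.

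Write $L=CWC^T$, where $W$ is the diagonal weight matrix and $C$ is the incidence matrix with edges directed outwards. The nonzero eigenvalues of $L$ are those of $W^{1/2}C^TCW^{1/2}$. So the constraint in (13) reads $W^{-1}\preceq C^TC\preceq tW^{-1}$, where
$$C^TC=\begin{bmatrix}I_m+\mathbf 1_m\mathbf 1_m^T&-I_m\\-I_m&2I_m\end{bmatrix}.$$
The eigenvalues of $\mathbf 1_m\mathbf 1_m^T$ are $0$ and $m$. After diagonalizing this matrix, the constraint becomes
$$\begin{bmatrix}1-\xi&-1\\-1&2-\eta\end{bmatrix}\succeq0,\qquad\begin{bmatrix}t\xi-m-1&1\\1&t\eta-2\end{bmatrix}\succeq0 . \tag{14}$$
The values $t=2m+6$, $\xi=\frac{m+1}{2m+4}$ and $\eta=\frac2{m+3}$ satisfy (14). Hence $\sigma\le2m+6$.

At an optimum, the second condition in (14) then gives $\xi\ge\frac{m+1}{2m+6}$. The first condition gives
$$2-\eta\ge\frac1{1-\xi}\ge\frac{2m+6}{m+5},\qquad\text{so}\qquad\eta\le\frac4{m+5}.$$
Thus every solution has $\operatorname{tr}L^*\ge2m/\eta\ge m(m+5)/2$. By (4), $e(L^*)\ge(m+5)/8\ge N/16$.

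Finally, give all edges the weight 3. The first condition in (14) holds for $\xi=\eta=\frac13$, so $L\succeq\Pi$. Since $\operatorname{tr}L=6(N-1)$ and $\phi(\lambda)\le(\lambda+1)/2$ for $\lambda\ge1$, we get $e(L)\le7/2$. ∎

**Remark 11.** Theorem 10 concerns exact solutions of (13) and the expected energy. For the worst initial state, the eigenratio design is nearly optimal when all eigenvalues of $A$ have positive real part. Indeed, suppose a consensus controller with admissible $L$ satisfies $H(\lambda_iK)\preceq\alpha P_0$ for all $i\ge2$. Then (5) gives $\alpha\ge\phi(s\lambda_N)$ for some $s$ with $s\lambda_2>\frac12$, so $\alpha\ge(\sigma+1)/4$. The design of Zhang and Hu attains $\alpha=\phi(\sigma)\le(\sigma+1)/2$. Their worst-case guarantee can thus be improved by a factor of at most two within this class of controllers.

## 5. Conclusion and Future Work

We have studied the expected energy of static consensus controllers with a common gain and a symmetric positive semi-definite Laplacian. Under the assumptions of Section 3, the largest saving from competition is of order $N^{2/3}$ for $N$ agents and of order $q^{2/5}$ for $q$ negative edges. With $r$ negative edges per agent, its supremum is of order $r+1$, and exactly $r+1$ under (A2). The eigenratio can miss this saving entirely, and minimizing it can raise the expected energy by a factor of order $N$.

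We have not determined the leading constants of $N^{2/3}$ and $q^{2/5}$. For the former, chains of cliques give $162^{-1/3}\approx0.183$ under (A2), and we do not know whether this is optimal. Agents with eigenvalues on the imaginary axis, and indefinite Laplacians, are outside the present analysis.
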